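\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\cN}{\mathcal{N}}
\newcommand{\LP}{\textsf{LP}}
\newcommand{\LIMIT}{\textsf{LIMIT}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\hx}{\widehat{x}}
\newcommand{\ta}{\widetilde{a}}
\newcommand{\tc}{\widetilde{c}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]

\begin{document}

\title{Max-product for Maximum Weight Independent Set:\\
An Exact Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when max-product belief propagation solves the max-weight
independent set (MWIS) problem. Sanghavi, Shah and Willsky proved that
max-product, started from uninformative messages, can settle on a value
at a node only if every optimum of the LP relaxation takes that value
there. The converse is false. We give a condition that is necessary and
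sufficient, on every graph and for all positive weights.

Call a point of the LP polytope a \emph{thin optimum} if it cannot be
improved by any move that satisfies an explicit sparsity condition, a
fractional form of having at most one cycle per component. We prove that
the estimate at a node converges to $0$ or $1$ if and only if every thin
optimum takes that value at the node. We bound the number of iterations
this takes, and we show how to test the condition in strongly polynomial
time.

Finally, we find the exact amount of Bilu--Linial stability that makes
max-product succeed on graphs of maximum degree $\Delta\ge2$. It is
$\max\{\Delta,(1-1/\Delta)\lfloor(\Delta+1)^2/4\rfloor\}$ in general, and
$\Delta-1$ on bipartite graphs. A constant factor above the threshold, a
logarithmic number of iterations suffices.
\end{abstract}

\section{Introduction}

An independent set of a graph is a set of nodes no two of which are
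adjacent. The max-weight independent set (MWIS) problem asks for such a
set of largest total weight. The problem is NP-hard, and in applications
such as wireless scheduling it has to be handled by nodes that talk only
to their neighbors. Max-product belief propagation is a natural heuristic
in this setting, since it sends one number along each edge in each
direction per round. This paper identifies the instances, and the
individual nodes, on which it works.

Our starting point is a theorem of Sanghavi, Shah and Willsky
\cite[Section V]{SSW}. They showed that, from uninformative messages, the
estimates of max-product bound every optimum of the LP relaxation
alternately from above and from below. Hence max-product can succeed only
if the LP has a unique optimum and this optimum is integral. For weighted
matching the analogous condition is also sufficient \cite{BSS,BBCZ,SMW}.
For MWIS it is not, even on bipartite graphs.

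Later work has not closed this gap. Even and Halabi \cite{EH} extended the
necessary condition to packing and covering problems, with a converse in
a special case. Park and Shin \cite{PS} gave a general sufficient
condition. It requires each variable to lie in at most two factors, which
for the model of \cite{SSW} means maximum degree two. Cornelissen and
Manthey \cite{CM} characterized the graphs on which max-product finds the
MWIS regardless of the weights. On all other graphs the outcome depends
on the weights, and to our knowledge no exact criterion was known.

\subsection{Our contributions}

In Section \ref{sec:lp} we define thin moves and thin optima, and we give
a dual description of the latter. The definition is inspired by Weiss and
Freeman \cite{WF}, who showed that the assignment at a max-product fixed
point cannot be improved on trees and single loops. Thin moves allow
fractional points and unequal step sizes, and the exact criterion needs
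both.

In Section \ref{sec:mp} we recall max-product and its monotonicity
properties.

Section \ref{sec:exact} contains the main theorem. We show that the
theorem of \cite{SSW} holds for all thin optima, a class that contains
the LP optima, and that in this form \emph{its converse is also true}.
The converse is proved with a potential function, which also bounds the
convergence time. An example shows that no other choice of relaxation
could have given an exact criterion.

In Section \ref{sec:algo} we show that the criterion can be tested at all
nodes in strongly polynomial time, although max-product itself may take
exponentially long. Here we adapt a cycle acceleration idea from interval
analysis \cite{SW,LS}.

In Section \ref{sec:stable} we apply the method to instances that are
stable in the sense of Bilu and Linial \cite{BL}. At maximum degree
$\Delta$, both the LP and the greedy algorithm solve $\Delta$-stable
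instances (see \cite{AABCD}). We find the exact threshold of max-product
for every $\Delta$. It grows like $\Delta^2/4$.

\section{The LP Relaxation, and its Thin Optima}\label{sec:lp}

Let $G=(V,E)$ be a finite simple graph with $n$ nodes and weights
$w_i>0$. We write $\cN(i)$ for the set of neighbors of $i$, and
$\cN(S)=\bigcup_{i\in S}\cN(i)$. We also write $w(S)=\sum_{i\in S}w_i$,
$\bone_S$ for the indicator vector of $S$, and $(z)_+=\max\{z,0\}$. The
relaxation \LP\ maximizes $w\cdot x$ over the polytope
\[
P=\{x\in[0,1]^V : x_i+x_j\le1 \text{ for all } (i,j)\in E\}.
\]
A point is \emph{half-integral} if its coordinates lie in
$\{0,\frac12,1\}$.

Fix $x\in P$. An ordered pair $(j,i)$ of adjacent nodes is a \emph{tight
arc} if $x_j<1$ and $x_i+x_j=1$. Let $A_x$ be the set of tight arcs, and
let $\cN_x(j)=\{i:(j,i)\in A_x\}$. These are the nodes that must go down
if $j$ goes up. A \emph{move} at $x$ is a pair $(s,m)$ of nonnegative
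vectors on $V$ such that
\[
s_j=0 \text{ if } x_j=1,\qquad m_i=0 \text{ if } x_i=0,\qquad
m_i\ge s_j \text{ for all } (j,i)\in A_x .
\]
Its \emph{gain} is $w\cdot(s-m)$. For any move, $x+\epsilon(s-m)\in P$
when $\epsilon>0$ is small. Conversely, each $y\in P$ gives the move
$((y-x)_+,(x-y)_+)$. So $x$ is an optimum of \LP\ exactly when no move
has positive gain.

We call a move \emph{thin} if
\begin{equation}\label{eq:thin}
\sum_{j\in V}\bigl(|\cN_x(j)\cap R|-1\bigr)_+\,s_j\;\le\;\sum_{i\in R}m_i
\qquad\text{for all } R\subseteq V .
\end{equation}
We call $x$ a \emph{thin optimum} if no thin move at $x$ has positive
gain. Every optimum of \LP\ is a thin optimum.

To interpret (\ref{eq:thin}), take $s=\bone_S$ and $m=\bone_T$. Consider
the bipartite graph formed by the tight arcs from a copy of $S$ to a copy
of $T$. Then (\ref{eq:thin}) says that no subgraph has more edges than
nodes, that is, each component has at most one cycle.

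Convergence time will be measured by the \emph{margin}
\[
\eta=\min_x\ \max\{\,w\cdot(s-m) : (s,m)\text{ is a thin move at }x,\
w\cdot s=1\,\}.
\]
The minimum is over the half-integral points of $P$ that are not thin
optima. There are finitely many of these and $x=0$ is one, so
$0<\eta\le1$.

\subsection*{Properties of thin optima}

In the next two lemmas, sums over $i$ or $j$ range over tight arcs
$(j,i)$.

\begin{lemma}\label{lem:hall}
A move $(s,m)$ at $x$ is thin if and only if there are numbers
$f_{ji}\ge0$, for $(j,i)\in A_x$, such that
\begin{equation}\label{eq:f}
\sum_i f_{ji}\le s_j\ \text{ for all } j,\qquad
\sum_j (s_j-f_{ji})\le m_i\ \text{ for all } i .
\end{equation}
\end{lemma}

\begin{IEEEproof}
This is a transportation problem with supply $s_j$ at $j$ and demand
$D_i=\sum_j s_j-m_i$ at $i$. By the weighted form of Hall's theorem, it
is feasible if and only if, for every $R$, the demand $\sum_{i\in R}D_i$
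is at most the total supply of the nodes $j$ with
$\cN_x(j)\cap R\ne\emptyset$. This rearranges to (\ref{eq:thin}).
\end{IEEEproof}

\begin{lemma}\label{lem:dual}
A point $x\in P$ is a thin optimum if and only if
$\cN_x(j)\ne\emptyset$ whenever $x_j<1$, and there are
$\lambda_{ji}\ge0$ and $\sigma_i\ge0$ with
\begin{align}
\sigma_i+\sum_j\lambda_{ji}&\le w_i
 &&\text{whenever } x_i>0,\label{eq:c1}\\
\lambda_{ji}+\sum_{k\in\cN_x(j)-i}(\sigma_k+\lambda_{jk})&\ge w_j
 &&\text{for all } (j,i)\in A_x.\label{eq:c2}
\end{align}
\end{lemma}

\begin{IEEEproof}
If $x_j<1$ and $\cN_x(j)=\emptyset$, then raising $j$ alone is a thin
move of positive gain. Assume there is no such $j$. Then in (\ref{eq:f})
we may increase $f$ until $\sum_i f_{ji}=s_j$ for all $j$.

Multiply (\ref{eq:c1}) by $m_i\ge0$, multiply (\ref{eq:c2}) by
$-f_{ji}\le0$, and add. With $s_j=\sum_i f_{ji}$, the result is
\[
\sum_{(j,i)\in A_x}(m_i-s_j)\lambda_{ji}
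+\sum_{i:\,x_i>0}\Bigl(m_i-\sum_j(s_j-f_{ji})\Bigr)\sigma_i
\;\le\; w\cdot(m-s).
\]
By Farkas' lemma, the system has no nonnegative solution if and only if
some choice of $m$ and $f$ makes all coefficients on the left nonnegative
and the right side negative. By Lemma \ref{lem:hall}, such a choice
exists exactly when there is a thin move of positive gain.
\end{IEEEproof}

\section{Max-product and its Monotonicity}\label{sec:mp}

We study the algorithm of \cite{SSW} without modification. In logarithmic
form, its messages and beliefs are
\begin{equation}\label{eq:mp}
\gamma^0=0,\qquad
\gamma^{t+1}_{i\to j}=\Bigl(w_i-\sum_{k\in\cN(i)-j}\gamma^t_{k\to i}\Bigr)_+,
\qquad b_i^t=w_i-\sum_{k\in\cN(i)}\gamma^t_{k\to i}.
\end{equation}
The \emph{estimate} of node $i$ at time $t$ is $1$, $0$ or $?$ according
as $b_i^t$ is positive, negative or zero. Note that
$0\le\gamma^t_{i\to j}\le w_i$ and that
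\begin{equation}\label{eq:id}
\gamma^{t+1}_{i\to j}=(b_i^t+\gamma^t_{j\to i})_+ .
\end{equation}

Write the update as $\gamma^{t+1}=F(\gamma^t)$, and put $a^r=\gamma^{2r}$
and $c^r=\gamma^{2r+1}$. The map $F$ reverses the coordinatewise order,
and $\gamma^0$ is the smallest nonnegative vector. Induction gives the
familiar nesting of even and odd iterates (compare \cite{GNS}):
\begin{equation}\label{eq:nest}
a^0\le a^1\le\dots\le c^1\le c^0,\qquad
b^1\le b^3\le\dots\le b^2\le b^0 .
\end{equation}
Define
\[
O_r=\{i: b_i^{2r+1}>0\},\qquad Z_r=\{i: b_i^{2r}<0\}.
\]
By (\ref{eq:nest}) these sets are disjoint and grow with $r$. At all
times $t\ge2r$, the nodes of $O_r$ have estimate $1$ and the nodes of
$Z_r$ have estimate $0$. Let $x^r$ equal $1$ on $O_r$, $0$ on $Z_r$, and
$\frac12$ elsewhere. The sequence $x^r$ changes at most $n$ times. We
call its final value $\hx$ the \emph{outcome} of max-product. The
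estimate at $i$ converges to $v\in\{0,1\}$ exactly when $\hx_i=v$.

\begin{lemma}\label{lem:edge}
Let $i$ and $j$ be adjacent.
\begin{enumerate}
\item[(a)] If $j\in O_r$, then $i\in Z_{r+1}$.
\item[(b)] If $i\in Z_r$ and $j\notin O_r$, then
$a^r_{j\to i}=c^r_{i\to j}=0$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Both parts follow from (\ref{eq:id}) and (\ref{eq:nest}). In (a),
\[
a^{r+1}_{j\to i}>c^r_{i\to j}\ge c^{r+1}_{i\to j}
\ge b_i^{2r+2}+a^{r+1}_{j\to i},
\]
so $b_i^{2r+2}<0$. In (b),
\[
a^r_{j\to i}\le a^{r+1}_{j\to i}\le c^r_{i\to j}
=(b_i^{2r}+a^r_{j\to i})_+ .
\]
Since $b_i^{2r}<0$, this forces $a^r_{j\to i}=0$, and then
$c^r_{i\to j}=0$.
\end{IEEEproof}

\section{Exact Analysis of the Iterative Algorithm}\label{sec:exact}

We can now state the main result. It makes no assumption on the graph,
and it allows ties.

\begin{theorem}\label{thm:main}
Run max-product from $\gamma^0=0$ on any graph with positive weights, and
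let $i$ be any node.
\begin{enumerate}
\item The estimate at $i$ is $0$ or $?$ at all odd times if and only if
some thin optimum $x$ has $x_i<1$.
\item The estimate at $i$ is $1$ or $?$ at all even times if and only if
some thin optimum $x$ has $x_i>0$.
\item The outcome $\hx$ is itself a thin optimum. If $\hx_i\in\{0,1\}$,
the estimate at $i$ equals $\hx_i$ at all times $t\ge 2n/\eta$.
\end{enumerate}
In particular, the estimate at $i$ converges to $v\in\{0,1\}$ if and only
if every thin optimum has $x_i=v$.
\end{theorem}

The theorem of \cite{SSW} is the ``if'' direction of Parts 1 and 2 in the
case where $x$ is an optimum of \LP. (The parities are exchanged there,
because time is counted by the levels of the computation tree.)

By Theorem \ref{thm:main}, max-product finds the MWIS if and only if
there is exactly one thin optimum and it is integral. Thus, when \LP\ has
a unique integral optimum and max-product fails, the cause is always a
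half-integral point of $P$ that is suboptimal but admits no thin
improvement.

The same criterion governs convergence from all initial conditions at
once. Any run $\widetilde\gamma$ from nonnegative messages satisfies
$\gamma^0\le\widetilde\gamma^1\le\gamma^1$, so $\widetilde\gamma^{t+1}$
lies between $\gamma^t$ and $\gamma^{t+1}$. Hence all such runs converge
to $v$ at $i$ if and only if every thin optimum has $x_i=v$.

\begin{example}
Suppose $\bone_I$ is the unique optimum of \LP, and the edges meeting $I$
form a graph with at most one cycle per component. The other edges are
arbitrary. Let $U=\{i:\hx_i=\frac12\}$. Since $\hx$ agrees with $\bone_I$
outside $U$, the pair $(\bone_{U\cap I},\bone_{U\setminus I})$ is a thin
move at $\hx$ of gain $2w\cdot(\bone_I-\hx)$. By Part 3, $\hx=\bone_I$,
so max-product succeeds.
\end{example}

\begin{example}\label{ex:k23}
In $K_{2,3}$, give the two nodes $u,v$ of the small side weights $p,q$,
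and give the other three nodes weight $1$. Assume $p+q>3$, so that
$\bone_{\{u,v\}}$ is the unique optimum of \LP. By symmetry and Theorem
\ref{thm:main}, $\hx$ is either this point or $x\equiv\frac12$. It is the
latter exactly when $x\equiv\frac12$ is a thin optimum.

At $x\equiv\frac12$, raising the large side never gains. The cheapest
thin move that raises $u,v$ by $s_u,s_v$ has
$w\cdot m=\max\{3s_u,3s_v,2s_u+2s_v\}$. So it suffices to test
$(s_u,s_v)=(1,0),(2,1),(1,2),(0,1)$. We find that max-product succeeds if
and only if
\[
p+q+\max\{p,q\}>6 .
\]
\end{example}

In Example \ref{ex:k23}, max-product returns $\{u,v\}$ at
$(p,q)=(3,\frac12)$ and at $(\frac12,3)$, but fails at their midpoint.
Now the weights for which a given point uniquely maximizes $w\cdot x$
over a fixed set always form a convex set. Therefore \emph{no} relaxation
whose feasible set depends only on $G$ can characterize the success of
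max-product in this way. The example also shows that unequal step sizes
are needed: at $(3,\frac12)$, no thin move at $x\equiv\frac12$ with
$s\in\{0,1\}^V$ has positive gain.

\subsection*{Proof of Theorem \ref{thm:main}}

We begin with the ``if'' direction of Parts 1 and 2. Let $x$ be a thin
optimum, and take $\lambda,\sigma$ from Lemma \ref{lem:dual}. Put
$\lambda_{ji}=0$ for $(j,i)\notin A_x$. We show by induction on $r$ that
\begin{equation}\label{eq:ind}
a^r_{j\to i}\le\lambda_{ji}\qquad
\text{whenever } x_j<1 \text{ and } i\in\cN(j).
\end{equation}
This holds for $r=0$; assume it for $r$. If $x_i>0$, every neighbor $j$
of $i$ has $x_j<1$. So (\ref{eq:c1}) gives
\[
b_i^{2r}\ge\sigma_i\ge0,\qquad
c^r_{i\to j}\ge\sigma_i+\lambda_{ji}\quad\text{for all } j\in\cN(i).
\]
Now let $x_j<1$. For $i\in\cN_x(j)$, the last bound and (\ref{eq:c2})
give $a^{r+1}_{j\to i}\le\lambda_{ji}$. As $\cN_x(j)\ne\emptyset$, they
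also give $\sum_{k\in\cN_x(j)}c^r_{k\to j}\ge w_j$. Hence
$b_j^{2r+1}\le0$, and $a^{r+1}_{j\to i}=0$ for the neighbors
$i\notin\cN_x(j)$. This proves (\ref{eq:ind}) for $r+1$. The bounds
$b_i^{2r}\ge0$ and $b_j^{2r+1}\le0$ obtained along the way are the two
``if'' statements.

The rest of the theorem uses two lemmas, which are proved afterwards. The
first shows that a thin move forces the messages to make progress.

\begin{lemma}\label{lem:progress}
Let $x\in P$ be half-integral with $\{i:x_i=0\}\subseteq Z_{r_0}$. Let
$(s,m)$ be a thin move at $x$ such that $s$ is supported on
$\{j:x_j=\frac12\}$. Then there are numbers $\Psi_r$, for $r\ge r_0$,
with
\[
0\le\Psi_r\le\sum_{j\notin O_r}s_jw_j,\qquad
\Psi_r-\Psi_{r+1}\ge\sum_{j\notin O_r}s_jw_j-\sum_{i\notin Z_r}m_iw_i .
\]
\end{lemma}

The second shows that nothing can be gained on the nodes already decided.

\begin{lemma}\label{lem:decided}
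If $Z_{r+1}=Z_r$, then $x^r\in P$, and the restriction of $x^r$ to
$O_r\cup Z_r$ is a thin optimum of the subgraph induced by this set.
\end{lemma}

Suppose that $x^r=x^{r+1}=\dots=x^{r+k-1}$ with $k\ge2$, and that $(s,m)$
is a thin move at $x^r$ with gain $g>0$. We claim that
\begin{equation}\label{eq:stay}
k\,g\le w\cdot s .
\end{equation}
Let $U=V\setminus(O_r\cup Z_r)$. Each tight arc at $x^r$ either lies
within $U$ or goes from $Z_r$ to $O_r$. So the restrictions of the move
to $U$ and to $O_r\cup Z_r$ are both thin moves. The second has gain at
most $0$ by Lemma \ref{lem:decided}, so the first has gain at least $g$.
Apply Lemma \ref{lem:progress} to the first, with $r_0=r$. The potential
starts at no more than $w\cdot s$, drops by at least $g$ in each of $k$
steps, and stays nonnegative. This proves (\ref{eq:stay}).

The outcome $\hx$ persists forever, so by (\ref{eq:stay}) it is a thin
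optimum. If the estimate at $i$ is $0$ or $?$ at all odd times, then $i$
lies in no $O_r$, and so $\hx_i<1$. If it is $1$ or $?$ at all even
times, then $i$ lies in no $Z_r$, and so $\hx_i>0$. This completes Parts
1 and 2. Their negations give the last sentence of the theorem.

It remains to bound the time. Consider a value $x^r\ne\hx$ that persists
for $k\ge2$ indices. It lies in $P$, and it equals $\frac12$ at a node
where $\hx$ is integral. By Parts 1 and 2 it is not a thin optimum. The
definition of $\eta$ and (\ref{eq:stay}) now give $k\le1/\eta$, a bound
that also holds for $k=1$. At most $n$ values precede $\hx$, so
$x^r=\hx$ for some $r\le n/\eta$. The estimates on $O_r\cup Z_r$ agree
with $\hx$ at all times $t\ge2r$, which proves Part 3.
\hfill$\blacksquare$

\begin{IEEEproof}[Proof of Lemma \ref{lem:progress}]
Take $f$ from Lemma \ref{lem:hall}, put $f_{ji}=0$ outside $A_x$, and
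define
\[
\Psi_r=\sum_{j\notin O_r}
\Bigl(s_jw_j-\sum_{i\in\cN(j)}f_{ji}\,a^r_{j\to i}\Bigr).
\]
The summand for $j$ lies in $[0,s_jw_j]$, because $a^r_{j\to i}\le w_j$
and $\sum_i f_{ji}\le s_j$. This gives the bounds on $\Psi_r$. Since
$O_r\subseteq O_{r+1}$, it also gives
\begin{equation}\label{eq:drop}
\Psi_r-\Psi_{r+1}\ge\sum_{j\notin O_r}\sum_{i\in\cN(j)}
f_{ji}\,(a^{r+1}_{j\to i}-a^r_{j\to i}).
\end{equation}

Fix $j\notin O_r$ with $s_j>0$. Then $b_j^{2r+1}\le0$, so by
(\ref{eq:id}) and (\ref{eq:f}),
\[
\sum_{i\in\cN(j)}f_{ji}\,a^{r+1}_{j\to i}
\ge s_jb_j^{2r+1}+\sum_{i\in\cN(j)}f_{ji}\,c^r_{i\to j}
= s_jw_j-\sum_{i\in\cN(j)}(s_j-f_{ji})\,c^r_{i\to j}.
\]
Thus $j$ contributes at least $s_jw_j-\sum_{i\in\cN(j)}\ell_{ji}$ to
(\ref{eq:drop}), where
\[
\ell_{ji}=(s_j-f_{ji})\,c^r_{i\to j}+f_{ji}\,a^r_{j\to i}.
\]
If $i\in Z_r$, then $\ell_{ji}=0$ by Lemma \ref{lem:edge}(b). If
$i\notin Z_r$, then $x_i\neq0$, so $x_i=\frac12$ and $(j,i)$ is a tight
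arc. In this case $b_i^{2r}\ge0$, so
$c^r_{i\to j}=b_i^{2r}+a^r_{j\to i}$ and
\[
\ell_{ji}=(s_j-f_{ji})\,b_i^{2r}+s_j\,a^r_{j\to i}.
\]
For fixed $i\notin Z_r$, sum this over the nodes $j$ under consideration.
By (\ref{eq:f}) and $s_j\le m_i$, the sum is at most
\[
m_i\Bigl(b_i^{2r}+\sum_{j\in\cN(i)}a^r_{j\to i}\Bigr)=m_iw_i .
\]
Substituting in (\ref{eq:drop}) proves the lemma.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:decided}]
By Lemma \ref{lem:edge}(a), $\cN(O_r)\subseteq Z_{r+1}=Z_r$. Hence
$x^r\in P$. The tight arcs of the induced subgraph are the adjacent pairs
$(j,i)$ with $j\in Z_r$ and $i\in O_r$. We check the conditions of Lemma
\ref{lem:dual} with
\[
\lambda_{ji}=c^r_{j\to i},\qquad \sigma_i=b_i^{2r+1}>0 .
\]
Condition (\ref{eq:c1}) holds with equality. Let $j\in Z_r$ and
$k\in\cN(j)$. If $k\notin O_r$, then $a^r_{k\to j}=0$ by Lemma
\ref{lem:edge}(b). Since $b_j^{2r}<0$, it follows that $j$ has a neighbor
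in $O_r$. If $k\in O_r$, then
$a^r_{k\to j}\le a^{r+1}_{k\to j}=\sigma_k+\lambda_{jk}$. Inserting these
bounds into $c^r_{j\to i}\ge w_j-\sum_{k\in\cN(j)-i}a^r_{k\to j}$ gives
(\ref{eq:c2}).
\end{IEEEproof}

\section{Testing the Criterion in Polynomial Time}\label{sec:algo}

Running max-product is not an efficient way to find its outcome. On the
$4$-cycle with weights $L+1,L,L+1,L$, the messages leaving the heavy
nodes are $a^r=r$ for $r\le L$. So the light nodes still have estimate
$1$ at every even time $t<L$, and the running time is exponential in the
length of the input. We show that such slow phases can be skipped.

\subsection{\LIMIT: algorithm}

The following idea comes from interval analysis \cite{SW,LS}. If a
monotone iteration keeps changing for long enough, the change is
circulating around a cycle, and one can predict where it will stop.

Let $M=2|E|$ be the number of directed edges. The \emph{inputs} of the
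directed edge $i\to j$ are the directed edges $k\to i$ with $k\ne j$.

\medskip
\noindent\LIMIT
\smallskip\hrule\smallskip
\begin{itemize}
\item[(o)] Let $K$ be an empty set of directed edges.
\item[(i)] Set $\ta^0=0$. For $r=0,\dots,M$, let $\tc^r$ be $F(\ta^r)$
with the entries in $K$ replaced by $0$, and let $\ta^{r+1}=F(\tc^r)$.
\item[(ii)] If $\ta^{M+1}=\ta^M$, output $(\ta^M,\tc^M)$ and stop.
\item[(iii)] Pick $e_M$ with $\ta^{M+1}_{e_M}>\ta^M_{e_M}$. For
$r=M,\dots,1$, pick an input $h_r$ of $e_r$ with
$\tc^r_{h_r}<\tc^{r-1}_{h_r}$, and then an input $e_{r-1}$ of $h_r$ with
$\ta^r_{e_{r-1}}>\ta^{r-1}_{e_{r-1}}$.
\item[(iv)] Find $p<q$ with $e_p=e_q$. Among $h_{p+1},\dots,h_q$, choose
$h$ with the smallest value $\tc^q_h$. Add $h$ to $K$ and return to (i).
\end{itemize}
\smallskip\hrule\medskip

\subsection{\LIMIT: properties}

Let $a^\infty$ and $c^\infty$ be the limits of $a^r$ and $c^r$. By
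continuity, $c^\infty=F(a^\infty)$ and $a^\infty=F(c^\infty)$. They
determine the outcome: $\hx_i=1$ exactly when
$w_i>\sum_kc^\infty_{k\to i}$, and $\hx_i=0$ exactly when
$w_i<\sum_ka^\infty_{k\to i}$.

\begin{theorem}
\LIMIT\ outputs $(a^\infty,c^\infty)$. Hence the criterion of Theorem
\ref{thm:main} can be decided at all nodes with $O(n+|E|^3)$ additions,
subtractions and comparisons, in strongly polynomial time.
\end{theorem}

\begin{IEEEproof}
We maintain the invariant that $c^\infty$ vanishes on $K$. Given this,
induction shows that $\ta^r$ is nondecreasing, that $\tc^r$ is
nonincreasing, and that
\[
a^r\le\ta^r\le a^\infty,\qquad c^\infty\le\tc^r\le c^r ,
\]
however long step (i) is continued. If the test in (ii) succeeds, both
sequences are constant from index $M$ on, so the output is correct.

Otherwise step (iii) is possible, since a message changes only when one
of its inputs does. No $h_r$ lies in $K$, because its value has changed.
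Two of $e_0,\dots,e_M$ coincide, so step (iv) is possible too.

We now show that $c^\infty_h=0$. Put $\mu=\tc^q_h$, and define the
nonnegative numbers
\[
\delta_r=a^\infty_{e_r}-\ta^q_{e_r},\qquad
\epsilon_r=\tc^q_{h_r}-c^\infty_{h_r}.
\]
Let $p<r\le q$. Since $\ta^{q+1}_{e_r}\ge\ta^{r+1}_{e_r}>0$, the
truncation at zero is inactive in the computation of $\ta^{q+1}_{e_r}$.
Therefore $a^\infty_{e_r}-\ta^{q+1}_{e_r}\ge\epsilon_r$. Since
$h_r\notin K$, we also have
$c^\infty_{h_r}\le(\tc^q_{h_r}-\delta_{r-1})_+$. Together these give
\begin{equation}\label{eq:cycle}
\delta_r\ge\epsilon_r\ge\min\{\mu,\delta_{r-1}\}.
\end{equation}
The first inequality is strict for $r=q$, because
$\ta^{q+1}_{e_q}>\ta^q_{e_q}$. Chaining (\ref{eq:cycle}) gives
$\delta_q>\min\{\mu,\delta_p\}$. As $\delta_q=\delta_p$, this means
$\delta_p>\mu$. Chaining again gives $\epsilon_r\ge\mu$ for all
$p<r\le q$. Hence $c^\infty_h=0$, and the invariant is preserved.

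Every pass but the last enlarges $K$, so there are at most $M+1$ passes.
Each evaluates $F$ a total of $O(M)$ times, at cost $O(M)$ each. All
numbers computed are integer combinations of the weights, of absolute
value at most $w(V)$. For rational weights their lengths are therefore
polynomial.
\end{IEEEproof}

\section{The Stability Threshold of Max-product}\label{sec:stable}

Let $\alpha\ge1$. An instance is \emph{$\alpha$-stable} \cite{BL,AABCD}
if some set $I$ remains the unique MWIS whenever each weight is
multiplied by a factor in $[1,\alpha]$. Comparing $I$ with
$(I\setminus\cN(J))\cup J$ shows that this is equivalent to
\begin{equation}\label{eq:stable}
w(\cN(J)\cap I)>\alpha\,w(J)\qquad
\text{for all nonempty independent } J\subseteq V\setminus I .
\end{equation}
Let $w_{\min}$ be the smallest weight.

\begin{theorem}\label{thm:stable}
Let $\Delta\ge2$. For the class of graphs of maximum degree at most
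$\Delta$, put
\[
\alpha^*=\max\Bigl\{\Delta,\ \Bigl(1-\frac1\Delta\Bigr)
\Bigl\lfloor\frac{(\Delta+1)^2}{4}\Bigr\rfloor\Bigr\}.
\]
For its bipartite members, put $\alpha^*=\Delta-1$. In each of the two
classes the following hold.
\begin{enumerate}
\item If $\alpha\ge\alpha^*$, max-product converges to the MWIS on every
$\alpha$-stable instance.
\item If $\alpha>\alpha^*$, all its estimates on such an instance are
correct at all times
\[
t\ge4+\frac{4\alpha}{\alpha-\alpha^*}\,\ln\frac{2w(V)}{w_{\min}} .
\]
\item If $1\le\alpha<\alpha^*$, there is an $\alpha$-stable instance on
which no estimate converges to $0$ or $1$.
\end{enumerate}
\end{theorem}

For $\Delta=2,3,4,5,6$ the general threshold is $2,\,3,\,4.5,\,7.2,\,10$.
For comparison, \LP\ is integral on $(k-1)$-stable instances of
$k$-colorable graphs \cite[Theorem 3.3]{AABCD}. Thus max-product needs
more stability than \LP, by a factor of order $\Delta$, in both classes.

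\begin{IEEEproof}[Proof of Parts 1 and 2]
Let $I$ be the MWIS. For $i\notin I$, let $d_i=|\cN(i)\cap I|\ge1$. At
the point $x\equiv\frac12$, consider the move
\[
s=\bone_I,\qquad m_i=\max\{1,(1-1/\Delta)d_i\}\ \text{ for } i\notin I,
\qquad m_i=0\ \text{ for } i\in I .
\]
It is thin by Lemma \ref{lem:hall}, with $f_{ji}=s_j/\Delta$. Put
$\theta=\alpha^*/\alpha\le1$. We claim that
\begin{equation}\label{eq:claim}
\sum_{i\in T}m_iw_i<\theta\,w(\cN(T)\cap I)\qquad
\text{for all nonempty } T\subseteq V\setminus I .
\end{equation}

If $G$ is bipartite, split $T$ between the two sides. The two parts are
independent and have disjoint neighborhoods. So (\ref{eq:claim}) follows
from (\ref{eq:stable}) and $m_i\le\Delta-1$.

In general we use the Caro--Wei argument. Order $T$ at random, and let
$J$ consist of the nodes that precede all their neighbors in $T$. Then
$J$ is independent. It contains $i$ with probability at least
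$1/(\Delta+1-d_i)$. This is at least $m_i/\alpha^*$, because
$\Delta+1-d_i\le\Delta$ and
$d_i(\Delta+1-d_i)\le\lfloor(\Delta+1)^2/4\rfloor$. So some choice of $J$
has $\alpha^*w(J)\ge\sum_{i\in T}m_iw_i$, and (\ref{eq:stable}) gives
(\ref{eq:claim}).

Let $W_r=w(I\setminus O_r)$ and $T_r=V\setminus(I\cup Z_r)$. For $r\ge1$,
Lemma \ref{lem:edge}(a) gives
$\cN(T_r)\cap I\subseteq I\setminus O_{r-1}$. Lemma \ref{lem:progress}
with $r_0=0$, together with (\ref{eq:claim}), gives $0\le\Psi_r\le W_r$
and
\begin{equation}\label{eq:rate}
\Psi_r-\Psi_{r+1}\ge W_r-\sum_{i\in T_r}m_iw_i\ge W_r-\theta W_{r-1}.
\end{equation}
The second inequality is strict when $W_{r-1}>0$. For large $r$, both
$W_r$ and the middle expression are constant. If $W_r$ stayed positive,
the middle expression would be a positive constant, contradicting
$\Psi_r\ge0$. So $I\subseteq O_r$ for some $r$, and then
$V\setminus I=\cN(I)\subseteq Z_{r+1}$. This proves Part 1.

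For Part 2, put $L_r=\Psi_r+W_{r-1}$, so that
$W_{r-1}\le L_r\le2W_{r-1}$. By (\ref{eq:rate}),
\[
L_r-L_{r+1}\ge(1-\theta)W_{r-1}\ge\tfrac12(1-\theta)L_r .
\]
Hence $W_r\le L_{r+1}\le2w(V)e^{-(1-\theta)r/2}$. Let $r$ be the least
integer exceeding $\frac{2}{1-\theta}\ln\frac{2w(V)}{w_{\min}}$. Then
$W_r<w_{\min}$, so $I\subseteq O_r$. All estimates are therefore correct
from time $2(r+1)$ on.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Part 3]
Give one node of $K_{\Delta+1}$ weight $\Delta$ and the others weight
$1$. This instance is $\alpha$-stable for $\alpha<\Delta$. Adding the
constraints at the heavy node gives $w\cdot x\le\Delta$ on $P$, so
$x\equiv\frac12$ is an optimum of \LP. By Theorem \ref{thm:main}, no
estimate converges to $0$ or $1$. This settles the general class for
$\Delta\le3$.

The remaining examples are $\Delta$-regular graphs on a disjoint union
$I\cup T$, with $I$ independent. The weights are $\Delta-1$ on $I$ and
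$1$ on $T$. All weights lie in $[1,\Delta-1]$, so $\gamma^2=0$ and
$b_i^0>0>b_i^1$ for all $i$. Thus every estimate alternates forever.
Suppose that
\begin{equation}\label{eq:expand}
|\cN(J)\cap I|\ge\rho|J|\qquad\text{for all independent } J\subseteq T .
\end{equation}
Then by (\ref{eq:stable}) the instance is $\alpha$-stable for all
$\alpha<(\Delta-1)\rho$. In the bipartite class, $K_{\Delta,\Delta}$
gives $\rho=1$, as required. In the general class we need
$\rho=\lfloor(\Delta+1)^2/4\rfloor/\Delta$.

\emph{Even $\Delta$.} Let $T$ consist of two disjoint cliques of size
$\Delta/2$, let $|I|=\Delta/2+1$, and join all of $I$ to all of $T$. An
independent subset of $T$ has at most two nodes. So (\ref{eq:expand})
holds with $\rho=(\Delta+2)/4$, which is the required value.

\emph{Odd $\Delta=2d-1\ge5$.} Here $\rho=d^2/\Delta$. We first build a
graph that satisfies (\ref{eq:expand}), and then make it regular. Let $T$
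consist of disjoint cliques $Q_1,\dots,Q_\Delta$ of size $d$. Let $I$
consist of disjoint sets $I_1,\dots,I_\Delta$ with
\[
|I_k|=\lfloor k\rho\rfloor-\lfloor(k-1)\rho\rfloor .
\]
Since $d\ge3$, we have $\rho\le d-1$, and so $|I_k|\le d-1$. Also
$|I_k|\ge2$ for $k\ge2$: the sizes are $1,2,2,2,2$ when $\Delta=5$, and
$\rho>2$ when $\Delta\ge7$. Join all of $Q_k$ to all of $I_k$. For
$k<\Delta$, also join $d-1$ nodes of $Q_k$ to one node of $I_{k+1}$, and
join the last node of $Q_k$ to another node of $I_{k+1}$.

An independent set $J\subseteq T$ meets each clique at most once. Split
the indices of the cliques it meets into maximal runs of consecutive
integers. A run $p,\dots,q$ puts all of $I_p\cup\dots\cup I_q$ into
$\cN(J)$. This accounts for at least $\lfloor q\rho\rfloor-(p-1)\rho$
nodes. If $q=\Delta$, this number equals $(q-p+1)\rho$, because
$\Delta\rho$ is an integer. If $q<\Delta$, the run also contributes a
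node of $I_{q+1}$, which is counted for no other run. This makes up for
the rounding. Summing over the runs gives (\ref{eq:expand}).

So far each node of $I$ has at most $\Delta$ neighbors, and each node of
$T$ has at most $d$ neighbors in $I$. Since $\Delta|I|=d|T|$, the total
shortfall is the same number $D$ on both sides. List pairs
$(u_h,v_h)\in I\times T$, for $h=1,\dots,D$, in which each node appears
as often as its shortfall. Take $D+1$ copies of the graph, indexed modulo
$D+1$. For all $h$ and $z$, join $u_h$ in copy $z$ to $v_h$ in copy
$z+h$. The result is simple and $\Delta$-regular. It still satisfies
(\ref{eq:expand}), because each copy does.
\end{IEEEproof}

\section{Discussion}

The linear program can improve a point by any move, whereas max-product
rules a point out only when a thin move improves it. Theorem
\ref{thm:main} shows that this difference accounts for every failure of
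max-product on an instance that \LP\ solves.

Our proofs use the fact that each constraint involves two variables. The
necessary condition of \cite{EH} covers general packing problems, and we
do not know an exact criterion at that level of generality. We also do
not know whether the product form of the bound $2n/\eta$ is best
possible.

\end{document}
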